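# Permutation *p*-values of generalized kernel two-sample tests with uniformly vanishing relative error

Claude

*Autonomous unpublished manuscript*

## Summary

The fast generalized kernel two-sample tests of Song and Chen rest on a central limit theorem under the permutation null distribution. That theorem excludes the maximum mean discrepancy and the statistic GPK, and it gives no relative error control for small *p*-values. We construct an analytic approximation that covers these statistics as well. Under conditions on the kernel matrix, its relative error tends to zero uniformly over all *p*-values of at least $\binom Nm^{-1+\epsilon}$, for every fixed $\epsilon>0$. Here $\binom Nm$ is the number of labellings, so this is nearly the whole attainable range. The conditions hold almost surely for the Gaussian kernel with the median heuristic and any absolutely continuous data of fixed dimension. For the statistics used in the fast tests, they also hold with high probability for well-conditioned Gaussian data whose dimension grows at any rate.

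## 1. Introduction

### 1.1. Background

Consider independent samples of sizes $m$ and $n$ from distributions $P$ and $Q$ on $\mathbb R^d$. Pool them as $Z_1,\dots,Z_N$, and put $k_{ij}=k(Z_i,Z_j)$ for a symmetric kernel $k$. Let $\alpha$ and $\beta$ be the averages of $k_{ij}$, $i\ne j$, within the first and the second sample. To test $P=Q$, Song & Chen (2024) use

$$W_r=\frac{rm\alpha+n\beta}{N},\qquad D=\frac{m(m-1)\alpha-n(n-1)\beta}{N(N-1)}.$$

Standardizing these under the permutation null distribution gives $Z_{W,r}$ and $Z_D$. The statistic $Z_W=Z_{W,1}$ is the standardized unbiased estimate of the squared maximum mean discrepancy, and $\mathrm{GPK}=Z_W^2+Z_D^2$.

Let $\bar k$ be the average of all $k_{ij}$ with $i\neq j$, and put $\tilde k_{ij}=(k_{ij}-\bar k)1_{i\ne j}$ and $\tilde k_{i\cdot}=\sum_j\tilde k_{ij}$. Their main asymptotic result, Theorem 5, uses two conditions.

**Condition 1.** $\sum_i|\tilde k_{i\cdot}|^j=o\{(\sum_i\tilde k_{i\cdot}^2)^{j/2}\}$ for each integer $j>2$.

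**Condition 2.** $\sum_{i,j}\tilde k_{ij}^2=o(\sum_i\tilde k_{i\cdot}^2)$.

It states that $Z_D$ is asymptotically standard normal under Condition 1, and that the same holds for $Z_{W,r}$, $r\ne1$, under both conditions.

### 1.2. A problem of limiting distributions

A limit law for $r=1$ would fill only part of the gap. Suppose that $m=n$, that half of the pooled observations lie at each of two points, and that the kernel is Gaussian. If $m(1+\mu)/2$ members of the first sample lie at the first point, then $Z_W$ is an increasing function of $N\mu^2$, whose limit law is $\chi^2_1$. By Stirling's formula, the exact *p*-value has logarithm

$$-N(\mu^2/2+\mu^4/12+\cdots)+O(\log N).$$

The limit law retains only the first term, so for fixed $\mu\neq0$ it errs by a factor exponential in $N$. For $m=50$ and $\mu=0.8$, it gives $1.2\times10^{-15}$ in place of $9.0\times10^{-17}$. Such values are also beyond the reach of plain Monte Carlo.

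### 1.3. Related works and our contribution

These statistics are double-indexed permutation statistics. Normal limits and error bounds for that class are given by Pham et al. (1989), Zhao et al. (1997) and Zhu & Chen (2021). Athreya et al. (2026) characterize normality of edge counts under independent labels. Approximation by Gaussian polynomials follows from the invariance principles of Mossel et al. (2010) and Filmus et al. (2018). All these results control absolute error.

For relative error, the closest work is of two kinds. Hu et al. (2007) treat linear permutation statistics and Liu et al. (2026) treat double-indexed ones, comparing the tail with a normal tail in a moderate deviation zone. Saddlepoint formulas are available for linear statistics (Robinson, 1982) and for a likelihood-ratio-like statistic of fixed dimension (Kolassa & Robinson, 2011). The latter authors note that such approximations were lacking for the classical quadratic form.

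For independent variables, related results include Bahadur & Ranga Rao (1960), Bolthausen (1986, 1987), Borovskikh & Weber (2003) and Fang et al. (2021). The entropy minimization used below is that of Chatterjee & Dembo (2016), who obtain the leading order of logarithms of probabilities.

Our main results, Theorems 2–4, determine the permutation tail itself up to a factor $1+o(1)$. They include $r=1$ and GPK, and they reach every exponential rate below the largest possible one. The underlying optimization problem is nonconvex. We do not assume that its minimizer is unique or nondegenerate, or that the kernel matrix has a spectral gap. We know of no earlier result of this scope for quadratic permutation statistics. Theorem 1, which handles the centre of the distribution, uses standard methods and is included for completeness.

## 2. A New Approximation

### 2.1. Notation

We write $\mathsf{pr}$ and $\mathsf E$ for probability and expectation under the permutation null distribution. Every statistic that we standardize is assumed to have positive variance. Put $p=m/N$ and $v=p(1-p)$. Throughout, $N\to\infty$ and $p$ converges to a point of $(0,1)$.

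The Euclidean norm is $|\cdot|$, and the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $i$th row of a matrix $B$ is $B_{i\cdot}$. The symbol $O$ denotes an upper bound, $\asymp$ equality of order, and $\sim$ a ratio tending to one. Positive constants $c,C$ may change between lines.

### 2.2. The statistics as quadratic functions of the labels

Let $\xi_i=(1-p)/v^{1/2}$ if $Z_i$ is assigned to the first sample, and $\xi_i=-p/v^{1/2}$ otherwise. Put

$$\ell_i=\tilde k_{i\cdot}/(N-2),\qquad \kappa_{ij}=(\tilde k_{ij}-\ell_i-\ell_j)1_{i\ne j}.$$

Then $1^T\ell=0$, $\kappa1=0$ and $\|\kappa\|_F^2\le\sum_{i,j}\tilde k_{ij}^2$. Substituting $k_{ij}=\bar k+\ell_i+\ell_j+\kappa_{ij}$ gives

$$W_r-\mathsf EW_r=\frac{2(r-1)v^{1/2}}N\,\ell^T\xi+\frac vN\Big(\frac r{m-1}+\frac1{n-1}\Big)\xi^T\kappa\xi,\qquad D-\mathsf ED=\frac{2(N-2)v^{1/2}}{N(N-1)}\,\ell^T\xi. \tag{1}$$

Thus each of $Z_D$ and $Z_{W,r}$ equals $T(\xi)$, where

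$$T(y)=a^Ty+\tfrac12y^TBy,$$

$a$ is a multiple of $\ell$, and $B$ is a multiple of $\kappa$. The two terms are uncorrelated, and adding their variances gives

$$\frac{N}{N-1}|a|^2+\frac{m(m-1)n(n-1)}{2v^2N(N-1)(N-2)(N-3)}\|B\|_F^2=1.$$

In particular, $|a|\le1$ and $|a|^2+\|B\|_F^2/2\to1$. We write $Z_D=a_D^T\xi$ and $Z_W=\xi^TB_W\xi/2$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $B$, with orthonormal eigenvectors $u_j$, and put

$$\tau=\max_i|B_{i\cdot}|,\qquad\omega=\|a\|_\infty+\tau,\qquad b=\|B\|_F+N^{-1/2}.$$

For a standard normal vector $G$ in $\mathbb R^N$, let $\hat p_G(x)=\Pr\{T(G)\ge x\}$. For the statistic $\mathrm{GPK}^{1/2}$, define $\hat p_G$ by the same substitution of $G$ for $\xi$, and compute $\omega$ from $a_D$ and $B_W$.

**Theorem 1.** *If $Z$ is $Z_D$, $Z_{W,r}$ or $\mathrm{GPK}^{1/2}$, then $\sup_x|\mathsf{pr}(Z\ge x)-\hat p_G(x)|\le C\omega^{1/16}$, where $C$ does not depend on $r$ or the kernel matrix.*

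Supplement A contains the proof.

*Remark 1.* Theorem 1 contains Theorem 5 of Song & Chen (2024). Condition 1 gives $\|a\|_\infty\to0$. For fixed $r\ne1$, Condition 2 and (1) give $\|B\|_F\to0$. Hence $\omega\to0$ and $T(G)$ is asymptotically standard normal.

### 2.3. A mixture of saddlepoint approximations

For $y\in\mathbb R^N$, put $q_i=p+v^{1/2}y_i$. On $\mathcal Y=\{y:1^Ty=0,\ 0\le q_i\le1\text{ for all }i\}$, define

$$H(y)=\sum_ih(y_i),\qquad h(y_i)=q_i\log\frac{q_i}p+(1-q_i)\log\frac{1-q_i}{1-p}.$$

The entropy cost of reaching level $x$ is $I=\min\{H(y):y\in\mathcal Y,\ T(y)\ge x\}$, with $\min\emptyset=\infty$. This problem may have many minimizers, so an expansion about a single point does not suffice.

Fix an even integer $J$. Let $\Psi$ be the matrix with columns $\max(\lambda_j,0)^{1/2}u_j$, $j\le J$, and let $R=B-\Psi\Psi^T$. For $s\in\mathbb R^J$, put

$$T_s(y)=T(y)-\tfrac12|\Psi^Ty-s|^2=(a+\Psi s)^Ty+\tfrac12y^TRy-\tfrac12|s|^2 .$$

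Integration in polar coordinates gives the exact identity

$$\int_{\mathbb R^J}\{T_s(y)-x\}_+\,ds=\frac{(2\pi)^{J/2}}{(J/2+1)!}\{T(y)-x\}_+^{J/2+1}. \tag{2}$$

It expresses the tail of $T$ through statistics $T_s$ from which the large eigenvalues have been removed. Define

$$I_s=\min\{H(y):y\in\mathcal Y,\ T_s(y)\ge x\},\qquad\mathcal S=\{s:I_s\le(1+1/J)I\},$$

so that $I=\min_sI_s$. In the settings of our theorems, we show that for large $N$ and $s\in\mathcal S$ the minimizer $y_s$ is unique. It minimizes the strictly convex function $H-t_sT_s$ for some $t_s>0$, and it solves

$$h'(y_{s,i})=t_sg_{s,i}+\mu_s,\qquad g_s=a+\Psi s+Ry_s,\qquad T_s(y_s)=x,\qquad1^Ty_s=0 .$$

Let $V_s=\mathrm{diag}\{q_i(1-q_i)/v\}$, evaluated at $y_s$, and let $F_s$ be the $N\times2$ matrix $(N^{-1/2}1,\ g_s)$. Put

$$\Delta_s=\det(\mathrm{Id}-t_sV_sR)\,\det\{F_s^T(V_s^{-1}-t_sR)^{-1}F_s\}.$$

The tail approximation is

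$$\hat p_J(x)=\int_{\mathcal S}\Big(\frac{t_s}{2\pi}\Big)^{J/2}\frac{e^{-I_s}}{t_s(2\pi\Delta_s)^{1/2}}\,ds. \tag{3}$$

The dimension of this integral does not grow with $N$. For $\mathrm{GPK}^{1/2}$, define $\hat p_J(x)$ by (3) with $a=0$ and $B=B_W+a_Da_D^T/x$. Finally, put

$$\hat p(x)=\begin{cases}\hat p_G(x),&\hat p_G(x)\ge\omega^{1/20},\\ \hat p_J(x),&\text{otherwise}.\end{cases}$$

Wherever (3) is undefined, we set $\hat p_J(x)=0$.

*Remark 2.* Linearizing the large eigenvalues is the idea of the Hubbard–Stratonovich transformation, applied to nearly low-rank Ising models by Koehler et al. (2022). Recovering a probability from the size of an excursion set is in the spirit of Aldous (1989). The determinant is a curvature correction of the kind in Breitung (1984).

## 3. Asymptotics

### 3.1. Conditions and main results

In place of Condition 2 we use a spectral condition.

**Condition 3.** $\|a\|_\infty\to0$, $\tau=o(b)$, $\lambda_N=o(b)$ and $b=O(\lambda_1+N^{-1/2})$.

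The first two requirements exclude dominant observations, and the third says that $B$ is nearly positive semidefinite. The last holds for every $r\ge0$ if the largest eigenvalue of $\kappa$ is of order $\|\kappa\|_F$. It also holds for fixed $r\ne1$ if $N\sum\tilde k_{ij}^2=O(\sum\tilde k_{i\cdot}^2)$.

The remaining conditions concern the vectors

$$f=\gamma a+b^{-1/2}(B^2)^{1/4}z,\qquad|\gamma|\le1,\quad|z|\le1. \tag{4}$$

Take a subsequence of sample sizes and vectors (4) with $|f|$ bounded away from zero. We call any weak limit of the empirical distributions of $N^{1/2}f_1,\dots,N^{1/2}f_N$ a *profile*.

**Condition 4.** No profile is a point mass.

**Condition 5.** No profile has an atom.

Condition 4 allows discrete data. It holds whenever $\|a\|_\infty=O(N^{-1/2})$ and $\tau=O(bN^{-1/2})$; see Lemma 2. Condition 5 is stronger and rules out lattice effects.

**Theorem 2.** *Let $Z$ be $Z_D$ or $Z_{W,r}$, where $r$ may equal one or vary with $N$. Suppose that Condition 3 holds, and that either*

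*(a) Condition 4 holds and $\delta_N=e^{-o(N)}$; or*

*(b) Condition 5 holds and $\delta_N=\binom Nm^{-1+\epsilon}$ for a fixed $\epsilon\in(0,1)$.*

*Then, for every sufficiently large fixed even $J$,*

$$\sup_{x:\ \mathsf{pr}(Z\ge x)\ge\delta_N}\left|\frac{\hat p(x)}{\mathsf{pr}(Z\ge x)}-1\right|\to0. \tag{5}$$

**Theorem 3.** *Suppose that Condition 1 holds and that $Z_W$ satisfies the hypotheses of Theorem 2. Then (5) holds for $Z=\mathrm{GPK}^{1/2}$, with the same $\delta_N$, for every sufficiently large fixed even $J$.*

Both theorems are proved in Supplements B–D.

*Remark 3.* Neither range can be enlarged on the exponential scale. For (b), no positive *p*-value is smaller than $\binom Nm^{-1}$. For (a), the example of Section 1.2 satisfies Conditions 3 and 4 by Lemma 2. There, successive hypergeometric probabilities have ratio $\{(m-j)/(j+1)\}^2$. For fixed $\mu>0$, this ratio stays below a constant smaller than one when $j\ge m(1+\mu)/2$. The tail probability therefore jumps by a factor bounded away from one. Hence, for any $c>0$, no continuous function of $x$ has vanishing relative error down to $e^{-cN}$.

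*Remark 4.* By (5), the test that rejects when $\hat p(Z)\le\alpha_N$ has permutation size at most $\{1+o(1)\}\alpha_N$, uniformly in $\alpha_N\ge\delta_N$. Indeed, rejection forces the exact *p*-value to be at most $\{1+o(1)\}\alpha_N$.

### 3.2. The Gaussian kernel with the median heuristic

**Theorem 4.** *Let $k(z,z')=\exp\{-|z-z'|^2/(2\sigma^2)\}$, where $\sigma$ is the median pairwise distance, and let $\delta_N=\binom Nm^{-1+\epsilon}$ with $\epsilon\in(0,1)$.*

*(i) Suppose that $d$ is fixed and that $P$ and $Q$ are fixed absolutely continuous distributions. Then, almost surely, each of $Z_D$, $Z_{W,r}$ with $r\ge0$, and $\mathrm{GPK}^{1/2}$ satisfies (5) for all sufficiently large even $J$.*

*(ii) Suppose that $d\to\infty$ at any rate and that $P=Q$ is Gaussian, with covariance eigenvalues in a fixed compact subset of $(0,\infty)$. Then each of $Z_D$ and $Z_{W,r}$ with fixed $r\ne1$ satisfies (5) in probability for all sufficiently large even $J$.*

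Supplement E contains the proof. Part (i) needs no moment assumption.

*Remark 5.* Conditions 3–5 do not follow from Conditions 1 and 2. For $Z_W$ and GPK with $\lambda_1\to0$, as for isotropic data of growing dimension, we prove only Theorem 1. We obtain no rate in (5) and no explicit value of $J$. The switching level $\omega^{1/20}$ is chosen for the proof, and finite-sample performance is not studied here.

## Supplementary material

### A. Proof of Theorem 1

We use Lindeberg's replacement argument, as in Mossel et al. (2010). Let $\eta$ and $\eta'$ have independent centred coordinates with matching variances and bounded fourth moments. Suppose that $B$ has zero diagonal. Then $T$ is affine in each coordinate, and its slope in the $i$th has third absolute moment at most $C(a_i^2+|B_{i\cdot}|^2)^{3/2}$. Replacing one coordinate at a time and using Taylor's formula gives

$$|E\phi\{T(\eta)\}-E\phi\{T(\eta')\}|\le C\|\phi'''\|_\infty\sum_i(a_i^2+|B_{i\cdot}|^2)^{3/2}. \tag{6}$$

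For a vector of such polynomials, the same bound holds after summing over its components.

Next we use the coupling of Hájek (1960). Draw independent Bernoulli$(p)$ labels, with standardized version $\xi'$. Switch uniformly chosen labels of the over-represented kind until the first sample has size $m$. The result $\xi$ has the permutation law, the pairs $(\xi_i,\xi_i')$ are exchangeable, and $\Pr(\xi_1\ne\xi_1')\le N^{-1/2}$.

Put $e_i=\xi_i-\xi_i'$ and $e_{ij}=\xi_i\xi_j-\xi_i'\xi_j'$. Since $1^Ta=0$ and $B1=0$,

$$E\Big(\sum_i a_ie_i\Big)^2=|a|^2E(e_1^2-e_1e_2),\qquad E\Big(\sum_{i,j} B_{ij}e_{ij}\Big)^2=2\|B\|_F^2\,E(e_{12}^2-2e_{12}e_{13}+e_{12}e_{34}).$$

As $\omega\ge cN^{-1/2}$, it follows that $E|T(\xi)-T(\xi')|\le CN^{-1/4}\le C\omega^{1/2}$.

By Carbery & Wright (2001), a nonzero polynomial $\Gamma$ of degree at most $j$ in $G$ satisfies $\Pr\{|\Gamma|\le\delta(E\Gamma^2)^{1/2}\}\le Cj\delta^{1/j}$. Hence $\Pr\{|T(G)-x|\le\delta\}\le C\delta^{1/2}$.

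For large $N$, the Gaussian version $\mathrm{GPK}(G)$ has mean below 3, so its variance is at least $E\{(a_D^TG)^2-3\}_+^2\ge c$. Thus $E\{\mathrm{GPK}(G)-x^2\}^2\ge c(1+x)^2$ for $x\ge0$. It follows that $\Pr\{|\mathrm{GPK}(G)^{1/2}-x|\le\delta\}\le C\delta^{1/4}$.

Now smooth the indicator of a half-line, or of a disc in the case of GPK, at scale $\delta$. The total error is at most $C(\omega^{1/2}\delta^{-1}+\omega\delta^{-3}+\delta^{1/4})$. Take $\delta=\omega^{1/4}$. ∎

### B. Tilting and concentration

We have $h(0)=h'(0)=0$ and $h''(y_i)=v/\{q_i(1-q_i)\}\ge4v$. Relative entropy is at most the chi-squared divergence, so $2v|y|^2\le H(y)\le|y|^2$. With $\mathcal E(q)=-q\log q-(1-q)\log(1-q)$, the constraint $\sum q_i=m$ gives

$$H(y)=H_{\max}-\sum_i\mathcal E(q_i),\qquad H_{\max}=N\mathcal E(p)\ge\log\binom Nm . \tag{7}$$

Call $y\in\mathcal Y$ interior if all $q_i\in(0,1)$. For such $y$, let $P_y$ make the labels independent Bernoulli$(q_i)$ variables. Put $\eta=\xi-y$, $w_i=E_y\eta_i^2=q_i(1-q_i)/v$, and $M=v^{1/2}1^T\eta$. The integer $M$ is the size of the first sample minus $m$. The permutation law is $P_0$ conditioned on $M=0$, and $P_0(M=0)\sim(2\pi Nv)^{-1/2}$.

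The likelihood ratio is $dP_0/dP_y=\exp\{-H(y)-\sum h'(y_i)\eta_i\}$. Hence, if $h'(y_i)=tg_i+\mu$ for all $i$, then

$$\mathsf E\phi(\xi)=e^{-H(y)}\,E_y\{e^{-tg^T\eta}\phi(\xi);\,M=0\}/P_0(M=0). \tag{8}$$

Conditioning on all but one block of variables is a familiar device for $U$-statistics; see Bentkus & Götze (1999). We use it in the following form.

**Lemma 1.** *There are constants $c_1,C>0$, depending only on $\lim p$, with the following property. Partition the indices into three blocks. Suppose that an event $\mathcal A$ has conditional $P_y$-probability at most $\rho$ given the labels outside any one block. Then, for every vector $z$ and every symmetric $A$ with $\|A\|\le c_1$,*

$$E_y\{\exp(z^T\eta+\eta^TA\eta);\,\mathcal A\}\le\rho\exp\Big\{C\Big(|z|^2+\|A\|_F^2+\sum_i|A_{ii}|\Big)\Big\}.$$

*Proof.* The $\eta_i$ are independent, centred and bounded. The Hanson–Wright bound, in the form proved by Rudelson & Vershynin (2013), is $E_y\exp(\sum_{i\ne j}A_{ij}\eta_i\eta_j)\le\exp(C\|A\|_F^2)$ for $\|A\|\le c$. With Hoeffding's lemma and the Cauchy–Schwarz inequality, it gives the claim for the sure event and $\rho=1$, whenever $\|A\|\le6c_1$ for a suitable $c_1$.

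In general, split the exponent as $\Gamma_1+\dots+\Gamma_6$, with one term for each block and one for each pair of blocks. The coefficient norms of each term are at most the original ones. By convexity, $e^{\sum\Gamma_j}\le\sum e^{6\Gamma_j}/6$. Each $\Gamma_j$ omits a block, so $E_y(e^{6\Gamma_j};\mathcal A)\le\rho E_ye^{6\Gamma_j}$. ∎

Suppose that $H(y)\le(1-c)H_{\max}$. Then (7) and $\mathcal E(q_i)\le Cw_i^{1/2}$ give $\sum w_i\ge c'N$. We can therefore choose three blocks whose label counts each have variance of order $N$. The largest atom of a sum of independent Bernoulli variables is at most a constant divided by its standard deviation. Thus Lemma 1 applies to $\mathcal A=\{M=0\}$ with $\rho=CN^{-1/2}$. In particular, taking $y=0$,

$$\mathsf E\exp(z^T\xi+\xi^TA\xi)\le C\exp\Big\{C\Big(|z|^2+\|A\|_F^2+\sum_i|A_{ii}|\Big)\Big\}\qquad(\|A\|\le c_1). \tag{9}$$

### C. A general tail theorem

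For a triple $(a,B,x)$ with $x>0$, put $\theta=\min(x,1/b)$ and $\Lambda=\theta x$.

**Proposition 1.** *Fix $\epsilon\in(0,1)$. For each $N$, let $\mathcal C_N$ be a set of triples with $B$ symmetric, $1^Ta=0$, $B1=0$, $|a|\le1$ and $\theta\sum|B_{ii}|\le1$. Suppose that every sequence drawn from these sets, with $N\to\infty$, satisfies Condition 3, $|a|^2+\|B\|_F^2/2\to1$ and $x\to\infty$. Suppose also that every such sequence has a subsequence of one of two types:*

*(S) $\Lambda=o(N)$ and Condition 4 holds;*

*(L) $\Lambda\asymp N$, Condition 5 holds, and $\mathsf{pr}\{T(\xi)\ge x-1/\theta\}\ge\frac12\binom Nm^{-1+\epsilon}$.*

*Then there is $J_0$ such that, for every even $J\ge J_0$, every such sequence and every real sequence $\varepsilon_N\to0$,*

$$\mathsf{pr}\{T(\xi)\ge x+\varepsilon_N/\theta\}\sim\hat p_J(x),\qquad\hat p_J(x)\ge e^{-C\Lambda}.$$

*Proof.* Multiply $a$, $B$ and $x$ by $\theta$. This leaves (3) unchanged, since $s$, $t_s$ and $g_s$ are multiplied by $\theta^{1/2}$, $\theta^{-1}$ and $\theta$. We keep the same symbols. Because $\theta^2\le\Lambda$ and $\theta b\le1$ in the original units, the threshold is now $\Lambda\to\infty$, and

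$$|a|^2\le\Lambda,\qquad\|a\|_\infty=o(\Lambda^{1/2}),\qquad\|B\|_F\le1,\qquad\tau\to0,\qquad\lambda_N\to0 .$$

For fixed $J$ and large $N$,

$$\|R\|\le J^{-1/2},\quad\|R\|_F\le1,\quad|R_{i\cdot}|\le\tau,\quad\sum_i|R_{ii}|\le1+J^{1/2},\quad|\Psi_{ij}|\le\tau^{1/2}. \tag{10}$$

The third bound holds because $R$ is $B$ times an orthogonal projection. The last follows from $|\lambda_ju_{ji}|\le\tau$ and $|u_{ji}|\le1$.

**Step 1: the order of $I$.** We show that, for large $N$ and uniformly on $\mathcal C_N$,

$$I\ge v\Lambda/2,\qquad\min(I,H_{\max})\le C_0\Lambda. \tag{11}$$

If $T(y)\ge\Lambda$, then $|y|\ge\Lambda^{1/2}/2$, which gives the first bound. For the second, it suffices to bound the ratio along a subsequence of any given sequence. This is immediate for type (L). For type (S), pass to a further subsequence on which one of the following holds.

* The eigenvalue $\lambda_1$ is bounded away from zero. Put $e=u_1$.
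* We have $\lambda_1\to0$. In the original units, Condition 3 and $\theta^2\le\Lambda=o(N)$ then give $\theta b\to0$. Hence $\theta=x$ and $b\to0$, so $|a|^2\sim\Lambda$ in the present units. Put $e=a/|a|$.

In both cases, a multiple of $e$ with norm bounded away from zero has the form (4). Condition 4 therefore gives $\sum|e_i|\ge cN^{1/2}$. Let $y^0$ be the centred vector of signs of $e$, and put $y=\pm K(\Lambda/N)^{1/2}y^0$, with the sign making $a^Ty\ge0$.

For fixed $K$ and large $N$, we have $y\in\mathcal Y$, $H(y)\le K^2\Lambda$ and $|e^Ty|\ge cK\Lambda^{1/2}$. Also,

$$T(y)\ge a^Ty+\lambda_1(u_1^Ty)^2/2+\lambda_N|y|^2/2 .$$

This exceeds $\Lambda$ if $K$ is a large constant, proving (11).

**Step 2: a bound on multipliers.** Put $\bar U=\min\{2C_0\Lambda,(1-\epsilon/4)H_{\max}\}$. Consider any $J$, $s$, $t\ge0$, $\mu$ and interior $y$ such that

$$H(y)\le\bar U,\qquad T_s(y)\ge\Lambda/2,\qquad h'(y_i)=tg_i+\mu,\qquad g=a+\Psi s+Ry. \tag{12}$$

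We claim that $t<\bar t$ for large $N$, where the constant $\bar t\ge4C_0$ does not depend on $J$, $s$ or the triple.

First, $|y|^2\le C\Lambda$, so $T(y)\le C\Lambda$. Then $|\Psi^Ty-s|^2\le C\Lambda$, and so $|s|^2\le C\Lambda$. Moreover,

$$y^Tg=T_s(y)+|s|^2/2+y^TRy/2\ge\Lambda/2+\lambda_N|y|^2/2\ge\Lambda/4 .$$

Thus $|g|\asymp\Lambda^{1/2}$, with constants free of $J$. We can write $\Psi s+Ry=(B^2)^{1/4}z$ with $|z|\le|s|+|y|$. Hence $g/(C\Lambda^{1/2})$ has the form (4) for the original triple. The empirical distributions of

$$f_i=(N/\Lambda)^{1/2}g_i$$

are therefore tight, and each limit point is a rescaled profile.

If the claim fails, there is a sequence of type (S) or (L) on which $t\to\infty$ and these distributions converge. Recall that $h'(y_i)=t(\Lambda/N)^{1/2}f_i+\mu$.

For type (S), the limit is not a point mass. So there are two sets of at least $cN$ indices whose values $f_i$ lie on opposite sides of an interval of length $c$. On one of these sets, $|h'(y_i)|\ge ct(\Lambda/N)^{1/2}/2$. Since $h\ge c\min\{1,(h')^2\}$, we get $H(y)\ge c\min(N,t^2\Lambda)$. This contradicts $H(y)\le2C_0\Lambda$.

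For type (L), the limit has no atoms. So, for each $K$, only $o(N)$ indices have $|h'(y_i)|\le K$. Hence $\sum\mathcal E(q_i)=o(N)$, and (7) contradicts $H(y)\le(1-\epsilon/4)H_{\max}$. This proves the claim.

Choose $J_0$ so that

$$\bar tJ_0^{-1/2}\le\min(v,c_1)/2,\qquad(1+1/J_0)(1-\epsilon/2)\le1-\epsilon/4. \tag{13}$$

From now on, fix an even $J\ge J_0$. By the subsequence principle, we may also fix a sequence of type (S) or (L). Constants may depend on both, and on a fixed real number $u$.

**Step 3: localization.** For $0\le t\le\bar t$, the function $H-tT_s$ is strongly convex on $\mathcal Y$, by (10) and (13). Its minimizer $y(t)$ is unique and continuous in $t$. It is interior because $h'$ is infinite at the endpoints, so it satisfies the stationarity equation in (12). Put

$$d_s(t)=\min_{y\in\mathcal Y}\,[H(y)+t\{\Lambda-T_s(y)\}].$$

Let $c\Lambda\le U\le\bar U$. At $t=0$ we have $y(0)=0$, $T_s(0)<\Lambda$ and $d_s(0)=0$. Increase $t$ until $T_s\{y(t)\}=\Lambda$ or $d_s(t)=U$.

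One of these occurs by time $\bar t$. Otherwise $H\{y(\bar t)\}\le U$ and $\Lambda-T_s\{y(\bar t)\}\le U/\bar t\le\Lambda/2$, contrary to Step 2. At the stopping time $H\{y(t)\}\le U$, and there are two cases.

* If $T_s\{y(t)\}=\Lambda$, then $y(t)$ is the unique minimizer defining $I_s$, and $I_s=d_s(t)\le U$. This gives $y_s$ and $t_s$, which satisfy (12). By convexity, $v\Lambda/2\le H(y_s)\le t_sy_s^Tg_s\le Ct_s\Lambda$, so $c\le t_s\le\bar t$.
* Otherwise $d_s(t)=U$. Every $y$ with $T_s(y)\ge\Lambda$ differs from $y(t)$, and so has $H(y)>d_s(t)$. Thus $I_s>U$.

Consider the second case with $|s|^2\le K\Lambda$, for a constant $K\ge1$. The bound $d_s(t)\le t(\Lambda+|s|^2/2)$ gives $t\ge c_K>0$. By (8), (10) and Lemma 1,

$$\mathsf Ee^{t\{T_s(\xi)-\Lambda\}}=e^{-U}\,E_{y(t)}(e^{t\eta^TR\eta/2};M=0)/P_0(M=0)\le Ce^{-U}.$$

For $|s|^2>K\Lambda$, apply (9) with a small constant $t_1>0$ that does not depend on $K$:

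$$\mathsf Ee^{t_1T_s(\xi)}\le C\exp\{Ct_1^2(\Lambda+|s|^2)-t_1|s|^2/2\}\le Ce^{-t_1|s|^2/4}.$$

Use $w_+\le e^{tw}/t$ in both regions and take $K$ large. This gives

$$\int_{\{s:I_s>U\}}\mathsf E\{T_s(\xi)-\Lambda-u\}_+\,ds\le C\Lambda^{J/2}e^{-U}. \tag{14}$$

Next, $I\le(1-\epsilon/2)H_{\max}$ for large $N$. Suppose not. By (11), the sequence is then of type (L), and $U=(1-\epsilon/2)H_{\max}$ is an allowed value. Every $s$ has $I_s>U$. So (2) and (14) with $u=-2$ give $\mathsf{pr}\{T(\xi)\ge\Lambda-1\}\le CN^{J/2}e^{-U}$, which contradicts (L).

By (11) and (13), we may therefore take $U=(1+1/J)I$. The first case above then occurs exactly on $\mathcal S$.

Let $y^*$ attain $I$, and suppose that $|s-\Psi^Ty^*|\le1$. Then $d_s(t)\le I+\bar t/2<U$ for all $t\le\bar t$. Hence

$$\mathcal S\text{ contains a unit ball on which }I_s\le I+\bar t/2. \tag{15}$$

**Step 4: the contribution of one $s$.** We show that, uniformly in $s\in\mathcal S$,

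$$\mathsf E\{T_s(\xi)-\Lambda-u\}_+\sim\frac{e^{-I_s-t_su}}{t_s^2(2\pi\Delta_s)^{1/2}},\qquad\Delta_s\asymp\Lambda. \tag{16}$$

It suffices to prove this along a subsequence of an arbitrary sequence $s\in\mathcal S$. Write $y,t,g,\mu$ for $y_s,t_s,g_s,\mu_s$. We may assume that $t\to t_*>0$ and that the empirical distribution of the $f_i$ converges to a law $\varpi$. By (10), $\|g\|_\infty=o(\Lambda^{1/2})$. Under $P_y$, put

$$L=g^T\eta,\qquad S=\tfrac12\eta^TR\eta,\qquad Y=\Big(\frac M{(Nv)^{1/2}},\frac L{\Lambda^{1/2}}\Big)^T=N^{-1/2}\sum_i(1,f_i)^T\eta_i .$$

Then $T_s(\xi)-\Lambda=L+S$. Define a measure on $\mathbb R^2$ by

$$\nu_N(\cdot)=(Nv\Lambda)^{1/2}P_y\{M=0,\ (L,S)\in\cdot\}.$$

*Characteristic functions of blocks.* The multiplier $\mu$ is bounded. Otherwise, by tightness of the $f_i$, all but $o(N)$ of the $q_i$ would approach the same endpoint along a subsequence, contrary to $\sum q_i=m$.

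Choose $K_0$ such that $\varpi$ has no mass at $\pm K_0$ and has at least two support points in $(-K_0,K_0)$. Then $w_i\ge c$ whenever $|f_i|\le K_0$. In particular, the covariance matrix of $Y$ is bounded and uniformly positive definite.

Order the indices by $f_i$ and deal them cyclically into any fixed number of blocks. Each block then has limiting empirical distribution $\varpi$. Let $Y_{\mathcal B}$ be the contribution of a block $\mathcal B$ to $Y$. With $\zeta=z/(Nv)^{1/2}$, the Bernoulli characteristic function gives

$$|E_ye^{\mathrm iz^TY_{\mathcal B}}|\le e^{-cN\Theta_N(\zeta)},\qquad\Theta_N(\zeta)=\frac1N\sum_{i\in\mathcal B,\ |f_i|\le K_0}\sin^2\frac{\zeta_1+\zeta_2f_i}2 .$$

Suppose that $|\zeta_1|\le\pi$ and $|\zeta_2|\le\pi/(2K_0)$. Then $|\zeta_1+\zeta_2f_i|\le3\pi/2$, and the choice of $K_0$ gives $\Theta_N(\zeta)\ge c|\zeta|^2$.

For type (L), $\Theta_N$ converges locally uniformly to a continuous function. This limit is positive when $\zeta_2\ne0$, because $\varpi$ has no atoms. The lower bound then extends to any bounded range of $\zeta_2$. Thus, for either type, any fixed $K$ and large $N$,

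$$|E_ye^{\mathrm iz^TY_{\mathcal B}}|\le e^{-c|z|^2}\qquad\text{for }|z_1|\le\pi(Nv)^{1/2},\ |z_2|\le K\Lambda^{1/2}. \tag{17}$$

Fix an integer $j\ge0$ and use $2j+1$ blocks. Split $S$ into terms that each involve at most two blocks. Then $S^j$ is a sum of boundedly many products, each of which omits a block. Each product has bounded absolute mean, by Lemma 1 for the sure event. Therefore, in the region of (17),

$$|E_y(S^je^{\mathrm iz^TY})|\le Ce^{-c|z|^2}. \tag{18}$$

*Gaussian comparison.* Define $(Y',S')$ by replacing $\eta$ with a centred Gaussian vector of covariance $V_s$. The diagonal parts of $S$ and $S'$ have equal means, and their variances are at most $C\tau\sum|R_{ii}|\to0$. Apply (6) to $Y$ and the off-diagonal part of $S$. Its right side tends to zero, because $\|g\|_\infty=o(\Lambda^{1/2})$ and $\tau\to0$. All moments are bounded, so for each $z$,

$$E_y(S^je^{\mathrm iz^TY})-E(S'^je^{\mathrm iz^TY'})\to0. \tag{19}$$

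The Gaussian term obeys the bound (18) on all of $\mathbb R^2$, because $E(S'^j\mid Y')$ is a polynomial of degree at most $2j$ with bounded coefficients.

Conditioning on $Y'=0$ subtracts a positive semidefinite matrix of rank two from $V_s$, and $\|V_s\|\le1/(4v)$. By (10) and (13), $E(e^{3\bar t|S'|}\mid Y'=0)$ is therefore bounded. Let $\varphi_N$ be the density of $Y'$ at zero. Pass to a subsequence on which $\varphi_N\to\varphi_*\in(0,\infty)$ and the conditional law of $S'$ converges to that of a variable $S_*$.

*A local limit theorem.* We use band-limited test functions, following Stone (1965) and Breiman (1968, Ch. 10). Let $\psi$ be continuous and integrable, with compactly supported Fourier transform $\hat\psi$. Fourier inversion gives

$$\int\psi(l)w^j\,\nu_N(dl,dw)=\frac1{4\pi^2}\int_{|z_1|\le\pi(Nv)^{1/2}}\hat\psi(z_2\Lambda^{-1/2})\,E_y(S^je^{\mathrm iz^TY})\,dz .$$

Likewise, $(4\pi^2)^{-1}\int E(S'^je^{\mathrm iz^TY'})\,dz=\varphi_NE(S'^j\mid Y'=0)$. By (18), (19) and dominated convergence,

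$$\int\psi(l)w^j\,\nu_N(dl,dw)\to\varphi_*\,E(S_*^j)\int\psi(l)\,dl. \tag{20}$$

Let $\psi_0(l)=\{\sin^2l+\sin^2(2^{1/2}l)\}/l^2$, which is strictly positive, integrable and band-limited. Apply (20) to $\psi(l)=e^{\mathrm i\gamma l}\psi_0(l)$ for all real $\gamma$.

The finite measures $\psi_0(l)\nu_N(dl,dw)$ are tight, by Lévy's continuity theorem in $l$ and bounded moments in $w$. Every limit point integrates $e^{\mathrm i\gamma l}w^j$ as prescribed by (20). These integrals determine the limit, since $S_*$ has an exponential moment. Hence $\nu_N$ converges vaguely to $\varphi_*\,dl\otimes\mathrm{Law}(S_*)$.

*Passing to the limit.* Use three blocks. Bound the indicator of a unit interval by a multiple of a translate of $\psi_0$. Fourier inversion and (17) then show that $\{M=0,\ L\in[j,j+1]\}$ has conditional probability at most $C(N\Lambda)^{-1/2}$, given the labels outside any block. Lemma 1 and (13) yield

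$$\sup_{j\in\mathbb Z}\int_{[j,j+1]\times\mathbb R}e^{3\bar t|w|}\,\nu_N(dl,dw)\le C .$$

Also, $e^{-tl}(l+w-u)_+\le Ce^{-t|l|/2+2\bar t|w|}$. For $l<0$, this uses the fact that $|l|\le|w|+|u|$ wherever the left side is positive. The integral of this function outside a large square is therefore uniformly small, and

$$\int e^{-tl}(l+w-u)_+\,\nu_N(dl,dw)\to t_*^{-2}e^{-t_*u}\varphi_*Ee^{t_*S_*}. \tag{21}$$

Finally, weighting the Gaussian vector by $e^{tS'}$ changes its covariance to $(V_s^{-1}-tR)^{-1}$ and its total mass to $\det(\mathrm{Id}-tV_sR)^{-1/2}$. Thus

$$\frac{\Lambda^{1/2}}{2\pi\Delta_s^{1/2}}=\varphi_NE(e^{tS'}\mid Y'=0)\to\varphi_*Ee^{t_*S_*}\in(0,\infty).$$

Together with (8) and (21), this proves (16).

**Step 5: recovering the tail.** By (15) and (16), $\hat p_J\ge c\Lambda^{-1/2}e^{-I}\ge e^{-C\Lambda}$. Since $I\ge v\Lambda/2$, the bound (14) with $U=(1+1/J)I$ is $o(\hat p_J)$.

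Normalize the integrand in (3) to a probability density on $\mathcal S$, and let $\Pi_N$ be the resulting law of $t_s$. It is supported on $[c,\bar t]$, so we may assume that $\Pi_N\to\Pi$ weakly. Put

$$A_{j,N}(u)=\frac{\mathsf E\{T(\xi)-\Lambda-u\}_+^j}{j!\,\hat p_J}\quad(j\ge1),\qquad A_{0,N}(u)=\frac{\mathsf{pr}\{T(\xi)\ge\Lambda+u\}}{\hat p_J}.$$

For $j=J/2+1$, equations (2), (14) and (16) give

$$A_{j,N}(u)\to\int t^{-j}e^{-tu}\,\Pi(dt)\qquad\text{for every real }u. \tag{22}$$

For $j\ge1$, the function $A_{j,N}$ is convex, with left derivative $-A_{j-1,N}$. When convex functions converge pointwise to a differentiable function, their one-sided derivatives converge to its derivative. So (22) passes from $j$ to $j-1$, and hence holds for $j=0$.

That limit is continuous and equals one at $u=0$. As $A_{0,N}$ is monotone, $A_{0,N}(\varepsilon_N)\to1$. ∎

### D. Proofs of Theorems 2 and 3

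In both theorems $\omega\to0$. Where $\hat p_G(x)\ge\omega^{1/20}$, Theorem 1 gives relative error $O(\omega^{1/80})$. It remains to treat thresholds with $\hat p_G(x)<\omega^{1/20}$ and $\mathsf{pr}(Z\ge x)\ge\delta_N$. In case (a), we apply Proposition 1 with $\epsilon=1/2$.

*Proof of Theorem 2.* Let $\mathcal C_N$ consist of the triples given by these thresholds. We first check that $x\to\infty$. Since $\lambda_N\to0$, along a subsequence one of two things happens.

* We have $\|B\|\to0$, and $T(G)$ is asymptotically standard normal.
* We have $\lambda_1\ge c$. With $G_1=u_1^TG$, the variable $T(G)$ is the sum of $\lambda_1(G_1^2-1)/2+(a^Tu_1)G_1$ and an independent centred variable of bounded variance.

In both cases $\hat p_G$ is bounded away from zero at each fixed threshold. Hence $x\to\infty$.

Applying (9) to a small constant multiple of $\theta T$ gives $\mathsf{pr}(Z\ge x)\le Ce^{-c\Lambda}$. Thus $\Lambda=o(N)$ in case (a), and $\Lambda=O(N)$ in case (b). Since Condition 5 implies Condition 4, every sequence has a subsequence of type (S) or (L). Proposition 1 gives $\mathsf{pr}(Z\ge x)\sim\hat p_J(x)$ along every sequence, with a single $J_0$. This is (5). ∎

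The sets $\mathcal C_N$ may also be pooled over several kernel matrices. Thus $J_0$ and the convergence in (5) are uniform over any sets of matrices from which every sequence satisfies the hypotheses.

*Proof of Theorem 3.* Here $\hat p_G(x)\ge\Pr(|a_D^TG|\ge x)$, so again $x\to\infty$. Put

$$T^\circ=Z_W+Z_D^2/(2x).$$

Its matrix $B_W+a_Da_D^T/x$ differs from $B_W$ by at most $1/x$ in Frobenius norm, and its absolute diagonal entries sum to at most $1/x$. Since $b\asymp1$, Condition 3 is preserved and $\Lambda\asymp x$.

By polynomial approximation, the map $A\mapsto(A^2)^{1/4}$ is uniformly continuous in operator norm on bounded sets of symmetric matrices, uniformly in the dimension. A change of $o(1)$ in Euclidean norm in (4) does not alter a profile. Hence $T^\circ$ inherits Condition 4 or 5 from $Z_W$.

We use the identity

$$\mathrm{GPK}-x^2=2x(T^\circ-x)+(Z_W-x)^2. \tag{23}$$

It shows that $T^\circ\ge x$ implies $\mathrm{GPK}\ge x^2$. Conversely, fix $K$, and suppose that $\mathrm{GPK}\ge x^2$, $Z_D^2\le Kx$ and $Z_W>-x/2$. For large $x$, this forces $Z_W\ge x-K$. If $Z_W\ge x$, then $T^\circ\ge x$. Otherwise (23) gives $T^\circ\ge x-K^2/(2x)$.

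By (9), $\mathsf{pr}(Z_D^2>Kx)\le Ce^{-cKx}$. Since the smallest eigenvalue of $B_W$ tends to zero, removing boundedly many positive eigenvalues leaves a matrix $R'$ with $K\|R'\|\le c_1$ and $\sum|R'_{ii}|\le C_K$. We have $Z_W\ge\xi^TR'\xi/2$, so (9) with $A=-KR'$ gives $\mathsf{pr}(Z_W\le-x/2)\le C_Ke^{-Kx}$. Therefore, with $c$ free of $K$,

$$\mathsf{pr}(T^\circ\ge x)\le\mathsf{pr}(\mathrm{GPK}\ge x^2)\le\mathsf{pr}\{T^\circ\ge x-K^2/(2x)\}+C_Ke^{-cKx}. \tag{24}$$

Inequality (9) also gives $\mathsf{pr}(\mathrm{GPK}\ge x^2)\le Ce^{-cx}$. Hence $x=o(N)$ in case (a), and $x=O(N)$ in case (b). If $x\asymp N$, then (24) with large $K$ verifies the probability bound in (L).

Proposition 1 therefore applies to the triples of $T^\circ$. Both probabilities involving $T^\circ$ in (24) are asymptotic to $\hat p_J(x)$, and $\hat p_J(x)\ge e^{-Cx}$. The last term is negligible for large $K$. ∎

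### E. Proof of Theorem 4

**Lemma 2.** *(i) If $\|a\|_\infty=O(N^{-1/2})$ and $\tau=O(bN^{-1/2})$, then Condition 4 holds.*

*(ii) Suppose that $(k_{ij})$ is positive semidefinite, $|k_{ij}|\le1$, and the doubly centred Gram matrix $K_c$ has $\|K_c\|\ge cN$. Then $Z_W$ satisfies Conditions 3 and 4. If also $|\ell|^2\ge cN$, then Condition 1 holds, and $Z_D$ and every $Z_{W,r}$ with $r\ge0$ satisfy Conditions 3 and 4.*

*Proof.* (i) Fix $\delta>0$. At most $\delta^{-2}$ eigenvalues have $|\lambda_j|\ge\delta b$, and their eigenvectors have entries at most $\tau/(\delta b)$ in modulus. So every vector (4) is within $\delta^{1/2}$ of a vector with entries at most $C_\delta N^{-1/2}$. The values $Nf_i^2$ are therefore uniformly integrable under the empirical distribution. As $1^Tf=0$, every profile has mean zero and positive variance.

(ii) Both $\kappa$ and $K_c$ annihilate $1$, and for $1^Ty=0$,

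$$y^T\kappa y=y^TK_cy-\sum_i(k_{ii}-\bar k-2\ell_i)y_i^2 .$$

Thus $\|\kappa-K_c\|\le C$. It follows that the largest eigenvalue and the Frobenius norm of $\kappa$ are of order $N$, and that its smallest eigenvalue is at least $-C$. Its rows have norm $O(N^{1/2})$, and $\|\ell\|_\infty\le C$. The claims now follow from (1) and part (i). ∎

*Proof of Theorem 4(i).* Almost surely, the pooled empirical measure converges weakly to an absolutely continuous mixture $\bar P$ of $P$ and $Q$. Work on this event. The median distance $\sigma$ then stays in a compact subset of $(0,\infty)$.

By its Fourier representation, a function $\phi$ in the reproducing kernel Hilbert space extends to an entire function satisfying

$$|\phi(z)|\le\|\phi\|_k\exp(|\mathrm{Im}\,z|^2/\sigma^2),$$

where $\|\cdot\|_k$ is the Hilbert space norm. By Montel's theorem, any sequence $\phi_N$ of bounded norm has a subsequence converging locally uniformly to a real-analytic function $\phi$. Along it, the empirical distribution of the $\phi_N(Z_i)$ converges to the law of $\phi$ under $\bar P$. If $\phi$ is nonconstant, its level sets are Lebesgue null, and this law has no atoms.

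The vector $\ell$ consists of the centred values of $\phi_N=\sum_jk(\cdot,Z_j)/(N-2)$, which has bounded norm. Every limit of these functions is positive and vanishes at infinity, so it is nonconstant. Hence $|\ell|^2\ge cN$.

The set $\{K_c^{1/2}z:|z|\le1\}$ consists exactly of the centred value vectors of functions of norm at most one. In particular, $\|K_c\|\ge c|\ell|^2\ge cN$. Lemma 2 now gives Conditions 1, 3 and 4.

Since $\|\kappa-K_c\|\le C$, the continuity noted in Supplement D shows that $b^{-1/2}(B^2)^{1/4}$ is within $o(1)$ of a bounded multiple of $(K_c/N)^{1/2}$. So, after changing $f$ in (4) by $o(1)$ in norm, $N^{1/2}f$ is the centred value vector of a function of bounded norm. Every profile is therefore a point mass or has no atoms. Condition 4 excludes the first possibility. Thus Condition 5 holds, and Theorems 2 and 3 apply. ∎

*Proof of Theorem 4(ii).* We may take the mean to be zero. Let $\Sigma$ be the covariance matrix, and put

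$$e_i=(|Z_i|^2-\mathrm{tr}\,\Sigma)/d^{1/2},\qquad A_{ij}=2d^{-1/2}Z_i^TZ_j\,1_{i\ne j}.$$

These variables have bounded moments of every order. For $i\ne j$,

$$|Z_i-Z_j|^2=2\,\mathrm{tr}\,\Sigma+d^{1/2}(e_i+e_j-A_{ij}).$$

Hence $\sigma^2\asymp d$ with probability tending to one.

An increasing affine transformation of the $k_{ij}$ leaves the standardized statistics unchanged. By Taylor's formula, we may therefore replace the off-diagonal entries by

$$-e_i-e_j+A_{ij}+A'_{ij},\qquad|A'_{ij}|\le Cd^{-1/2}(e_i+e_j-A_{ij})^2 .$$

Here $\|A'\|_F=o_P(N)$. By Chebyshev's inequality, $\|A\|_F\le CN$ with probability tending to one. Separating the terms with four distinct indices gives $E\,\mathrm{tr}A^4=O(N^4/d+N^3)$, so $\|A\|=o_P(N)$.

The additive part $-e_i-e_j$ contributes nothing to $\kappa$. Consequently $\|\kappa\|_F\le CN$ with probability tending to one, and

$$\|\kappa\|=o_P(N),\qquad|\ell+e-\bar e1|=o_P(N^{1/2}).$$

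The $e_i$ are independent, identically distributed and asymptotically normal, with variance $2\,\mathrm{tr}\,\Sigma^2/d\asymp1$. Their empirical distribution and variance approach those of the corresponding normal law in probability. Also, $\max|e_i|=o_P(N^{1/2})$.

Choose events of probability tending to one on which these bounds hold, with all the $o_P$ terms replaced by deterministic $o$ terms. Take any sequence of data sets in these events. For $Z_D$, or for $Z_{W,r}$ with fixed $r\ne1$, equation (1) gives

$$b\asymp N^{-1/2},\qquad\tau\le\|B\|=o(b),\qquad\|a\|_\infty\to0 .$$

Every profile is then a nondegenerate normal law. Conditions 3 and 5 hold, and the uniform form of Theorem 2 in Supplement D completes the proof. ∎
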